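\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\emph{Proof.} }{\hfill$\square$\medskip}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\rf}{\rho_{\mathrm{field}}}

\begin{document}

\title{Finite Quantum Filters with Error Bounds for Systems Driven by\\ Arbitrary Fields of Finite Mean Photon Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct finite systems of stochastic master equations that approximate the conditional state of an open quantum system with bounded coefficients, driven by any field state of finite mean photon number. The error is bounded, uniformly in the system and in time, in terms of a weighted Schmidt spectrum of the input and the frequency of short gaps between its photons. For pure inputs the same spectrum gives a lower bound on the worst-case error over time-dependent systems, even when the scalar coefficients of the equations depend on the measurement record. If, in addition, the photon number has finite moments of all orders and short gaps are polynomially rare, the two bounds determine the optimal algebraic rate of convergence in the number of equations.
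\end{abstract}

\maketitle

\section{Background and Motivation}

Many sources of non-classical light emit photons that are entangled over a large number of temporal modes. Photon pairs from parametric downconversion are a familiar case \cite{Rubin}. When such light probes an atom or a cavity and the output is monitored, the best estimate of the system is its conditional state. Computing this state from the record is the quantum filtering problem of Belavkin \cite{Bel,BvHJ}.

Gough, James, Nurdin and Combes \cite{GJNC} solved the problem for two non-Gaussian families of inputs. They obtained four coupled equations for combinations of one photon and vacuum, and $n^2$ equations for combinations of $n$ coherent states. Their method is to generate the input from vacuum with an ancilla, so that a $D$-level ancilla leads to $D^2$ equations. Filters have since been derived for multi-photon and Fock states \cite{SZX,BC,DSC}, squeezed wave packets \cite{GBSC} and squeezed noise \cite{GR}, and any state of a single pulse mode can be emitted by a virtual cavity \cite{KM}. The work closest to ours is that of Gough, James and Nurdin \cite{GJN}, which gives the $D^2$ equations for a class of continuous matrix product states \cite{VC10} of bond dimension $D$. The separate question of reducing the filter of a given Markovian system is studied in \cite{GPT,Em}.

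A general input has no finite ancilla and must be approximated. Continuous matrix product states are dense in Fock space \cite{Jen}, but density gives no rate. One may also divide time into bins and use lattice matrix product states, as in the simulations of \cite{ARKH}. The standard bound on the squared truncation error \cite{VC06,Os} is then the sum of the discarded Schmidt weights over all bins, which in general diverges as the bins shrink. To our knowledge, it has not been determined how many equations are needed to filter a general input to a given accuracy.

We address this question with a sequence $\tau_r$, the tail beyond rank $r$ of a weighted Schmidt spectrum of the input. Let $\varepsilon_m$ be the least error attainable with $m$ coupled equations of the form given in Section~\ref{sec:size}, in the worst case over bounded time-dependent systems. Theorem~\ref{thm} establishes the following, for homodyne detection and photon counting of any efficiency.
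\begin{itemize}
\item[a)] For every input of finite mean photon number, pure or mixed, there are explicit filters whose error is bounded in terms of $\tau_r$ and the mean number of short gaps between photons.
\item[b)] For pure inputs, $\tau_m$ and the tail of the photon number distribution give a lower bound on $\varepsilon_m$.
\item[c)] Suppose that the input is pure, all moments of its photon number are finite, and short gaps are polynomially rare. Then $\varepsilon_m\le m^{-\alpha+o(1)}$ if and only if $\tau_r\le r^{-2\alpha+o(1)}$.
\end{itemize}
No smoothness or finite mode expansion of the input is assumed. Applying the $D^2$ equations of \cite{GJNC,GJN} to a single pure approximation of the input gives at most half the optimal exponent in c). We also show that the ordinary Schmidt spectrum can give the wrong exponent, even for two photons.

The construction has three steps. First, we truncate the state at the arrival times of its photons, which are finite in number, instead of at fixed times. This adapts the successive projections of \cite{VC06,Os}. Second, we choose the retained subspaces on a randomly shifted dyadic grid, with the block pattern of hierarchical matrices \cite{Hack}. Third, we combine ancillas of different sizes on the bra and ket sides. This is the sparse grid combination technique \cite{GSZ}, and sparse tensor products were used in a similar way for second moments of random fields in \cite{ST}. Our weights are modelled on the weighted Hankel operators of approximation theory \cite{Peller}. A different way to improve on deterministic truncation in trace norm is by random mixing \cite{HLW}.

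Section~\ref{sec:model} reviews the model and defines the size and error of a filter. Section~\ref{sec:upper} states the theorem and constructs the filters. Section~\ref{sec:lower} proves the lower bound and treats two examples, and Section~\ref{sec:conc} lists what remains open.

\medskip
\noindent\textbf{Notation} We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, $1[\cdot]$ for an indicator, $N$ for the photon number of the input, and $|0\rangle$ for the vacuum. All Hilbert spaces are separable.

\section{Models of Open Quantum Systems and Their Filters}
\label{sec:model}

\subsection{The Input-Output Model}

Time runs over $[0,1]$. An input on the half-line is brought to this form by the change of clock $t\mapsto1-e^{-t}$, which is unitary on Fock space. Our upper bounds, computed in the new clock, then hold on all finite horizons.

Let $\Delta$ be the set of finite subsets $\omega=\{s_1<\dots<s_n\}$ of $(0,1)$, with Lebesgue measure for each $n\ge1$ and unit mass at the empty set. The Fock space is $\F=L^2(\Delta)$. We fix a purification $\psi\in\kk\otimes\F$ of the input state $\rf$, taking $\kk=\CC$ for a pure input.

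A time $u$ splits the field as $\F_{<u}\otimes\F_{>u}$, and $\kk$ is always counted with the past. We identify $\F_{>u}$ with the functions supported on $\omega\subset(u,1)$ and write $\Pi_u$ for the projection onto them. For $f\in\kk\otimes\F$ and $g\in\F$ put
\[
(f\otimes_ug)(\omega)=f(\omega\cap(0,u))\,g(\omega\cap(u,1)).
\]
A vector has \emph{rank at most $r$ at $u$} if it is a sum of $r$ such products.

A system is a triple $G=(S,L,H)$ of bounded, piecewise continuous operator functions of time, with $S$ unitary and $H$ self-adjoint. Its initial state is $\rho_0$. The joint evolution solves the Hudson--Parthasarathy equation \cite{HP}
\begin{equation}
dU=\bigl\{(S-I)\,d\Lambda+L\,dB^\dag-L^\dag S\,dB-(\tfrac12L^\dag L+iH)\,dt\bigr\}U,\qquad U(0)=I.
\end{equation}
The nonzero It\=o products are $dB\,dB^\dag=dt$, $dB\,d\Lambda=dB$, $d\Lambda\,dB^\dag=dB^\dag$ and $d\Lambda\,d\Lambda=d\Lambda$.

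\subsection{Conditional States for Quadrature and Photon Counting Measurements}

The output passes a beam splitter of transmissivity $\eta\in[0,1]$, with vacuum at the other port, and reaches a homodyne detector or a photon counter. The detector and $\eta$ are fixed throughout. The case $\eta=0$ is that of the master equation. Let $Y$ be the record and $\mathcal Y_t$ its filtration. Let $\PP_0$ be Wiener measure for homodyne detection and the unit-rate Poisson law for counting.

Let $X$ be a trace-class operator on $\F$. Applying the measurement up to time $t$ to $U(t)(\rho_0\otimes X)U(t)^\dag$ and tracing out the field gives an operator-valued measure on $\mathcal Y_t$. Denote its density with respect to $\PP_0$ by $\sigma_t[X]$. For $\rho_0$ and $X$ of rank one, the density is obtained by writing the two evolved vectors as $L^2(\PP_0)$ functions of the record and taking the partial trace of their outer product. The general case follows by linearity.

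The map $\sigma_t$ is linear and positive. By the non-demolition property, $\tr\,\sigma_t[X]$ is a $\PP_0$-martingale starting at $\tr X$. The physical law $\PP$ of the record has density $\tr\,\sigma_t[\rf]$ on $\mathcal Y_t$, and the conditional state is
\[
\rho(t)=\sigma_t[\rf]\,/\,\tr\,\sigma_t[\rf].
\]
Expectations $\E$ refer to $\PP$. The next lemma allows us to replace the input by an operator that need not be positive.

\begin{lemma}\label{lem:stab}
Let $X=X^\dag$ and $\delta=\|\rf-X\|_1$. Put $\tilde\rho(t)=\sigma_t[X]/\|\sigma_t[X]\|_1$, with $0/0=0$. Then for all $G$, $\rho_0$, $t$ and $\lambda>0$,
\begin{equation}\label{eq:stab}
\E\|\rho(t)-\tilde\rho(t)\|_1\le2\delta,\qquad
\PP\Bigl(\sup_s\|\rho(s)-\tilde\rho(s)\|_1>\lambda\Bigr)\le\frac{2\delta}{\lambda},
\end{equation}
where the supremum is over any countable set of times.
\end{lemma}

\begin{pf}
Splitting $\rf-X$ into positive and negative parts gives $\|\sigma_t[\rf-X]\|_1\le\tr\,\sigma_t[\,|\rf-X|\,]$. In any normed space, $\bigl\|a/\|a\|-b/\|b\|\bigr\|\le2\|a-b\|/\|a\|$. Hence
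\[
\|\rho(t)-\tilde\rho(t)\|_1\le2Z_t,\qquad Z_t=\frac{\tr\,\sigma_t[\,|\rf-X|\,]}{\tr\,\sigma_t[\rf]} .
\]
The numerator is a nonnegative $\PP_0$-martingale and the denominator is the density of $\PP$. So $Z$ is a nonnegative $\PP$-supermartingale with $Z_0=\delta$. Both claims follow, the second by the maximal inequality.
\end{pf}

\subsection{The Size and Error of a Filter}
\label{sec:size}

A \emph{filter of size $m$} assigns to each $(G,\rho_0)$ equations for $m$ system operators, together with an estimate:
\begin{equation}\label{eq:class}
d\sigma^a=\sum_{b=1}^m\Phi_t^{ab}(\sigma^b)\,dt+\sum_{b=1}^m\Psi^{ab}_t(\sigma^b)\,dY,\qquad
\sigma^a(0)=c_a\rho_0,\qquad \tilde\rho(t)=\sum_{a=1}^m\gamma_a(t)\sigma^a(t).
\end{equation}
Each $\Phi^{ab}_t$ and $\Psi^{ab}_t$ is a finite linear combination of maps $\sigma\mapsto P\sigma Q$. Here $P$ and $Q$ are products, possibly empty, of $S(t),L(t),H(t)$ and their adjoints. Left limits are understood in the $dY$ term. At finitely many fixed times we also allow a \emph{reset}, which replaces the $\sigma^a$ by linear combinations of one another.

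All scalar coefficients may depend on the input state, on $G$, on the past record and on independent random choices. We require only that the $\gamma_a$ and the resets be adapted, and that $\Phi,\Psi$ be predictable with $\int\|\Phi_t\|dt<\infty$ almost surely. For homodyne detection we also require $\int\|\Psi_t\|^2dt<\infty$ almost surely. Given these coefficient processes, (\ref{eq:class}) has a unique solution. The nonlinear filters of \cite{GJNC,GJN,BC} are of this form, since their nonlinearities are scalar functions of the past record.

The \emph{error} of a filter is
\[
\sup_{G,\,\rho_0,\,t}\ \E\|\rho(t)-\tilde\rho(t)\|_1 .
\]
We let $\varepsilon_m$ be the infimum of the errors of filters of size at most $m$, for the given input.

\section{Fields of Finite Mean Photon Number}
\label{sec:upper}

\subsection{The Weighted Schmidt Spectrum}

From now on $\langle N\rangle<\infty$. The points of $\omega$ divide $(0,1)$ into $|\omega|+1$ open intervals, which we call \emph{gaps}. If $u$ lies in the gap $(s,t)$, put
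\[
x_u=u-s,\qquad y_u=t-u,\qquad p_u(\omega)=\frac1{\pi\sqrt{x_uy_u}} .
\]
This weight has two useful properties. It is a function of the past times a function of the future, so it preserves rank at $u$. It is also the arcsine probability density on each gap, so
\begin{equation}\label{eq:arcsine}
\int_0^1p_u(\omega)\,du=|\omega|+1 .
\end{equation}
In particular $\sqrt{p_u}\,\psi$ is square integrable for almost every $u$. Let $\mathsf s_1(u)\ge\mathsf s_2(u)\ge\dots$ be its Schmidt coefficients across $u$, and define
\begin{equation}\label{eq:tau}
\tau_r=\int_0^1\sum_{k>r}\mathsf s_k(u)^2\,du .
\end{equation}
The integrand is the squared distance from $\sqrt{p_u}\,\psi$ to the vectors $\sum_{j\le r}f_j\otimes_ug_j$. The $f_j$ and $g_j$ may be drawn from fixed countable dense sets. So the integrand is measurable, and approximants that are optimal to within any given slack can be chosen measurably in $u$. The sequence $\tau_r$ does not depend on the purification, and it decreases from $\tau_0=\langle N\rangle+1$ to zero.

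We need two more quantities, which depend only on the photocount statistics of the input:
\[
\kappa(h)=\int\#\{\text{gaps of $\omega$ shorter than }h\}\,|\psi(\omega)|^2d\omega,\qquad
\nu(n)=\bigl\langle(N+1)\,1[N>n]\bigr\rangle .
\]
By dominated convergence, $\kappa(h)\to0$ as $h\to0$. If the intensity and the two-photon coincidence density are bounded by $C_1$ and $C_2$, then $\kappa(h)\le(2C_1+C_2)h$ for $h\le1$. Finally, set $b_{1/2}=1$ and, for integers $D\ge1$,
\begin{equation}\label{eq:b}
b_D=\min\Bigl\{1,\ \min_{r(\ell+1)\le D}\sqrt{\pi\tau_r+\kappa(2^{-\ell})}\Bigr\},
\end{equation}
where $r\ge1$ and $\ell\ge0$ are integers. The sequence $b_D$ decreases to zero.

\begin{theorem}\label{thm}
Let the input have finite mean photon number, and fix homodyne detection or photon counting of any efficiency.
\begin{itemize}
\item[a)] For all integers $D\ge1$ and $q\ge0$,
\begin{equation}\label{eq:upper}
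\varepsilon_{D^2}\le4b_D,\qquad
\varepsilon_m\le6\sum_{j=0}^qb_{2^{j-1}}\,b_{2^{q-j}}\quad\text{if }m\ge(3q+2)2^{q-1}.
\end{equation}
\item[b)] If the input is pure, then for all $m\ge1$ and $n\ge0$,
\begin{equation}\label{eq:lower}
(2n+1)\,\varepsilon_m^2\ge\tau_m-\nu(n).
\end{equation}
\item[c)] Suppose $\kappa(h)=O(h^\mu)$ for some $\mu>0$. If $\tau_r=O(r^{-2\alpha})$ with $\alpha>0$, then
\begin{equation}\label{eq:rate}
\varepsilon_m=O\bigl(m^{-\alpha}(\log m)^{3\alpha+1}\bigr).
\end{equation}
Under the same condition on $\kappa$, every pure input with all moments of $N$ finite satisfies
\begin{equation}\label{eq:exponent}
\liminf_{m\to\infty}\frac{\log(1/\varepsilon_m)}{\log m}=\frac12\,\liminf_{r\to\infty}\frac{\log(1/\tau_r)}{\log r}\quad\text{in }[0,\infty].
\end{equation}
\end{itemize}
\end{theorem}

The filters used for a) are linear apart from a final normalization. Their scalar coefficients are deterministic and do not depend on the system. They come from Lemma~\ref{lem:stab}, so they also obey its bound on whole trajectories. We prove a) in the rest of this section, and b) and c) in Section~\ref{sec:lower}.

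\subsection{Matrix Product Signal Models}

A \emph{signal model of dimension $D$} consists of a vector $v\in\kk\otimes\CC^D$, a row vector $w$ of length $D$, a square integrable $D\times D$ matrix function $A(t)$, and matrices $R_i$ attached to finitely many times $t_i\in(0,1)$. Let $R(t,s)$ be the product of the $R_i$ with $s<t_i\le t$, later times standing to the left. The model generates the vector
\begin{equation}\label{eq:mps}
\phi(s_1,\dots,s_n)=w\,R(1,s_n)A(s_n)R(s_n,s_{n-1})\cdots A(s_1)R(s_1,0)\,v .
\end{equation}
This lies in $\kk\otimes\F$, since $|\phi|\le C\prod_i\|A(s_i)\|$. We write $\mathcal C_D$ for the set of these vectors. It is closed under scalar multiplication.

Define $E_t:\CC^D\to\F_{>t}$ by (\ref{eq:mps}), with $R(s_1,t)$ in place of $R(s_1,0)$ and with $v$ as the argument. Define the $\kk\otimes\CC^D$-valued function $\phi_{<t}$ on subsets of $(0,t)$ by (\ref{eq:mps}), with $R(t,s_n)$ in place of $wR(1,s_n)$. Then, in the standard basis $e_j$,
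\begin{equation}\label{eq:split}
\phi=\sum_{j=1}^D(\phi_{<t})_j\otimes_tE_te_j .
\end{equation}
Thus $\phi$ has rank at most $D$ at every time.

Both families of \cite{GJNC} have signal models without resets. The choice $A=\xi(t)\op{{\downarrow}}{{\uparrow}}$, $w=\langle{\downarrow}|$ gives, as $v$ varies, all combinations of vacuum and a photon of shape $\xi$. The choice $A=\mathrm{diag}(\alpha_1(t),\dots,\alpha_n(t))$, $w=(1,\dots,1)$ gives all combinations of $n$ coherent states.

\subsection{The Stochastic Master Equations for a Pair of Signal Models}

We need the cascade filter of \cite{GJNC,GJN} in a form that allows different models on the two sides. Let $\phi\in\mathcal C_D$ and $\phi'\in\mathcal C_{D'}$, and mark the data of the second model with primes. By inserting identity matrices we may assume that the times $t_i$ agree. Put
\[
J=I\otimes L+A\otimes S,\qquad K=-I\otimes(\tfrac12L^\dag L+iH)-A\otimes L^\dag S,
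\]
and define $J',K'$ in the same way. For a $D\times D'$ array $\Sigma=(\Sigma^{jk})$ of system operators, let
$\mathcal G\Sigma=K\Sigma+\Sigma K'^\dag+J\Sigma J'^\dag$. Consider the equations
\begin{align}
d\Sigma&=\mathcal G\Sigma\,dt+\sqrt\eta\,(J\Sigma+\Sigma J'^\dag)\,dY&&\text{(homodyne)},\label{eq:hom}\\
d\Sigma&=\mathcal G\Sigma\,dt+(\eta J\Sigma J'^\dag-\Sigma)(dY-dt)&&\text{(counting)},\label{eq:count}
\end{align}
with $\Sigma(0)=\tr_\kk\op v{v'}\otimes\rho_0$ and resets $\Sigma\mapsto R_i\Sigma R_i'^\dag$. These are $DD'$ equations of the form (\ref{eq:class}).

The output weights are the entries of $\Gamma(t)=E_t'^\dag E_t$. They can be computed in advance from $\dot\Gamma=-A'^\dag\Gamma A$, with $\Gamma(1)=w'^\dag w$ and $\Gamma(t_i-)=R_i'^\dag\Gamma(t_i)R_i$.

\begin{lemma}\label{lem:pair}
We have $\sigma_t[\tr_\kk\op\phi{\phi'}]=\sum_{j,k}\Gamma_{kj}(t)\Sigma^{jk}(t)$.
\end{lemma}

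\begin{pf}
By linearity we may take $\kk=\CC$ and $\rho_0=\op ee$. Let $V$ solve $dV=A\,dB^\dag\,V$ with $V(0)=I$ and $V\mapsto R_iV$ at $t_i$. Iteration gives $V(t)(v\otimes|0\rangle)=\phi_{<t}$. Since $U(t)$ acts trivially on $\F_{>t}$, (\ref{eq:split}) gives
\[
U(t)(e\otimes\phi)=\sum_j\zeta_j(t)\otimes_tE_te_j,\qquad\zeta(t)=U(t)V(t)(v\otimes e\otimes|0\rangle).
\]
The It\=o correction is $dU\,dV=\{A\otimes(S-I)\,dB^\dag-A\otimes L^\dag S\,dt\}UV$. The $dB$ and $d\Lambda$ terms vanish on the vacuum, so
\[
d\zeta=(K\,dt+J\,dB^\dag)\zeta,
\]
with $\zeta\mapsto R_i\zeta$ at $t_i$. The same holds for $\zeta'$.

Tracing out $\F_{>t}$ produces the factors $\langle E'_te_k,E_te_j\rangle=\Gamma_{kj}$. It remains to find the equation for the density of $\op\zeta{\zeta'}$ after the lost light is traced out. The beam splitter replaces $dB^\dag$ by $\sqrt\eta\,dB_1^\dag+\sqrt{1-\eta}\,dB_2^\dag$, where channel $1$ is detected.

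For homodyne detection, the Wiener--It\=o isomorphism turns the equation for $\zeta$ into
\[
d\zeta=K\zeta\,dt+J\zeta\,(\sqrt\eta\,dY+\sqrt{1-\eta}\,dW),
\]
with $Y$ and $W$ independent Wiener processes. Applying It\=o's rule to $\op\zeta{\zeta'}$ and averaging over $W$ gives (\ref{eq:hom}).

For counting, the wave function of $\zeta$ evolves under $K$ between photons. It is multiplied by $\sqrt\eta J$ at a detected photon and by $\sqrt{1-\eta}J$ at a lost one. Integrate over the lost photons. The resulting density jumps by $\Sigma\mapsto\eta J\Sigma J'^\dag$ at each count and has drift $\mathcal G\Sigma-\eta J\Sigma J'^\dag$ between counts. Passing from Lebesgue measure on the count times to $\PP_0$ multiplies it by $e^t$, which gives (\ref{eq:count}).
\end{pf}

Taking $\phi=\phi'=\psi$ recovers exact filters of sizes $4$ and $n^2$ for the two families of \cite{GJNC}.

\subsection{Truncation at the Photon Arrival Times}

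We now produce signal models for a general $\psi$. A \emph{frame of dimension $D$} is a partition $0=t_0<\dots<t_M=1$ together with linear maps $F_i:\CC^D\to\F_{>t_i}$, $0\le i<M$, such that
\begin{equation}\label{eq:frame}
\mathrm{ran}\,(\Pi_{t_i}F_{i-1})\subset\mathrm{ran}\,F_i\qquad(1\le i<M).
\end{equation}
For $t_i\le t<t_{i+1}$ put $F(t)=\Pi_tF_i$ and $W_t=\mathrm{ran}\,F(t)$. One may think of $W_t$ as the set of future field states that the ancilla can represent at time $t$.

For $\omega'\in\Delta$ let $s(\omega')=\max(\omega'\cup\{0\})$. For $f\in\kk\otimes\F$, the continuation of $f$ after $\omega'$ is
\[
f[\omega'](\omega'')=f(\omega'\cup\omega''),\qquad\omega''\subset(s(\omega'),1).
\]
It belongs to $\kk\otimes\F_{>s(\omega')}$ for almost every $\omega'$.

\begin{lemma}\label{lem:trunc}
For every frame of dimension $D$,
\[
\mathrm{dist}(\psi,\mathcal C_D)^2\le\mathcal E:=\int_\Delta\mathrm{dist}\bigl(\psi[\omega'],\,\kk\otimes W_{s(\omega')}\bigr)^2\,d\omega' .
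\]
\end{lemma}

\begin{pf}
The projection onto $W_t$ is $P_t=F(t)F(t)^+$, where $+$ denotes the pseudoinverse. It is measurable in $t$. For $k\ge0$ let $Q_k$ act as the identity on configurations with fewer than $k$ points, and on the others by
\[
(Q_kf)[\omega']=P_{s(\omega')}f[\omega'],\qquad|\omega'|=k .
\]
A configuration with at least $k$ points splits uniquely into its first $k$ points and the rest. So $Q_k$ is an orthogonal projection, and $\mathcal E=\sum_k\|(I-Q_k)\psi\|^2$.

Put $\psi_{-1}=\psi$ and $\psi_k=Q_k\psi_{k-1}$. By orthogonality,
\[
\|\psi-\psi_k\|^2=\|(I-Q_k)\psi\|^2+\|Q_k(\psi-\psi_{k-1})\|^2 .
\]
Hence $\|\psi-\psi_k\|^2\le\mathcal E$ for all $k$. The $n$-photon part of $\psi_k$ is the same for all $k\ge n$. The pointwise limit $\phi$ therefore exists, and $\|\psi-\phi\|^2\le\mathcal E$ by Fatou's lemma.

We next show that $\phi$ has the form (\ref{eq:mps}). By (\ref{eq:frame}) there are matrices $R_i$ with $\Pi_{t_i}F_{i-1}=F_iR_i$. For almost every $t\in(t_i,t_{i+1})$ define $T(t):\CC^D\to\F_{>t}$ by $T(t)z=(F_iz)[\{t\}]$. Then, for $s<t$,
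\[
(F(s)z)[\{t\}]=T(t)R(t,s)z .
\]
Set $A(t)=F(t)^+T(t)$ and $v=F_0^+\psi$. Induction on $k$ gives
\[
\psi_k[\{s_1,\dots,s_k\}]=F(s_k)A(s_k)R(s_k,s_{k-1})\cdots A(s_1)R(s_1,0)v .
\]
Evaluate this at $\omega''=\emptyset$. With $wz=(F_{M-1}z)(\emptyset)$ we have $(F(s)z)(\emptyset)=wR(1,s)z$, and (\ref{eq:mps}) follows.

The function $A$ is finite almost everywhere, but it may not be square integrable. Replace it by zero on the set $\Omega_c=\{t:\|A(t)\|>c\}$. This gives the vector $1[\omega\cap\Omega_c=\emptyset]\,\phi\in\mathcal C_D$, which tends to $\phi$ as $c\to\infty$ by dominated convergence.
\end{pf}

\subsection{Construction of the Signal Model}

\begin{lemma}\label{lem:dyadic}
For all integers $r\ge1$ and $\ell\ge0$,
\[
\mathrm{dist}(\psi,\mathcal C_{r(\ell+1)})^2\le\pi\tau_r+\kappa(2^{-\ell}).
\]
Consequently $\mathrm{dist}(\psi,\mathcal C_D)\le b_D$.
\end{lemma}

\begin{pf}
Fix $\delta>0$. Choose nearly optimal rank $r$ approximants of $\sqrt{p_u}\,\psi$, measurably in $u$, and divide them by $\sqrt{p_u}$. Since $x_u,y_u\le1$, this gives vectors $\chi_u=\sum_{j\le r}f_{uj}\otimes_ug_{uj}$ with square integrable factors and
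\begin{equation}\label{eq:chi}
\int_0^1du\int p_u\,|\psi-\chi_u|^2\,d\omega\le\tau_r+\delta .
\end{equation}

\emph{The grid.} Take $\theta$ uniformly distributed on $(0,1)$. The grid consists of the points of $\theta+2^{-\ell}\mathbb Z$ in $(0,1)$. The level of a grid point $u$ is the least $k\ge0$ with $u\in\theta+2^{-k}\mathbb Z$, and we put $h_u=2^{-k}$. Say that $u$ \emph{owns} an interval $(s,t)\subset(0,1)$ if
\[
u-h_u\le s<u<t\le u+h_u .
\]
All other grid points in $(u-h_u,u+h_u)$ have higher level than $u$. The endpoints $u\pm h_u$ have lower level or lie outside $(0,1)$. So an interval that contains a grid point has exactly one owner, namely its point of least level. A given interval of length at least $2^{-\ell}$ has an owner for almost every $\theta$.

\emph{The frame.} Put $\tilde g_{uj}=\Pi_u(1[y_u\le h_u]\,g_{uj})$ and
\[
W_t=\mathrm{span}\{\Pi_t\tilde g_{uj}:\ j\le r,\ u\text{ a grid point with }u-h_u\le t<u+h_u\}.
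\]
At most one $u$ of each level contributes, so the list has at most $r(\ell+1)$ vectors. It changes only at grid points. If $u$ leaves the list at $t=u+h_u<1$, then $\Pi_t\tilde g_{uj}=0$, because $y_u\le h_u$ forces a photon in $(u,t]$. Hence (\ref{eq:frame}) holds when the listed vectors, padded with zeros, are taken as the columns of $F_i$.

\emph{The error.} Fix $\omega'$ and put $s=s(\omega')$. The function
\[
\omega''\longmapsto\sum_{u:\ u-h_u\le s<u}\ \sum_{j\le r}f_{uj}(\omega')\,\tilde g_{uj}(\omega'')
\]
belongs to $\kk\otimes W_s$. It equals $\chi_u(\omega'\cup\omega'')$ if $u$ owns the gap between $\omega'$ and $\omega''$, and it vanishes if this gap has no owner. Integrating over $\omega'$ and $\omega''$ is the same as integrating over $\omega$ and summing over its gaps. Therefore
\begin{equation}\label{eq:Etheta}
\mathcal E\le\sum_{u\in\text{grid}}\int1[\max(x_u,y_u)\le h_u]\,|\psi-\chi_u|^2d\omega+\int\#\{\text{gaps without owner}\}\,|\psi|^2d\omega .
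\end{equation}

Now average over $\theta$. The last term has mean at most $\kappa(2^{-\ell})$. For $k\le\ell$, the grid points of level at most $k$ have constant intensity $2^k$ on $(0,1)$. So for $0<z\le1$, those with $h_u\ge z$ have intensity at most $1/z$. The first term of (\ref{eq:Etheta}) thus has mean at most
\[
\int_0^1du\int\frac{|\psi-\chi_u|^2}{\max(x_u,y_u)}\,d\omega\le\pi\int_0^1du\int p_u\,|\psi-\chi_u|^2d\omega\le\pi(\tau_r+\delta).
\]
Choose a $\theta$ for which the right side of (\ref{eq:Etheta}) does not exceed its mean, apply Lemma~\ref{lem:trunc}, and let $\delta\to0$. The last assertion follows because $0\in\mathcal C_D\subset\mathcal C_{D+1}$.
\end{pf}

\subsection{Combination of Signal Models}

We can now prove part a) of Theorem~\ref{thm}. Take $\phi\in\mathcal C_D$ with $\|\psi-\phi\|$ arbitrarily close to $\mathrm{dist}(\psi,\mathcal C_D)$. Replacing $\phi$ by the projection of $\psi$ onto its span, we may assume $\|\phi\|\le1$. Then $X=\tr_\kk\op\phi\phi$ satisfies $\|\rf-X\|_1\le2\|\psi-\phi\|$. Lemmas~\ref{lem:stab}, \ref{lem:pair} and \ref{lem:dyadic} give $\varepsilon_{D^2}\le4b_D$.

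For the second bound we pair each large model with a small one. Choose $\phi_j\in\mathcal C_{2^j}$ for $0\le j\le q$, put $\phi_{-1}=0$, and define
\begin{equation}\label{eq:comb}
\hat X=\sum_{j+k=q}\op{\phi_j}{\phi_k}-\sum_{j+k=q-1}\op{\phi_j}{\phi_k},\qquad X=\tr_\kk\hat X,
\end{equation}
with $j,k\ge0$. The operator $X$ is self-adjoint. By Lemma~\ref{lem:pair}, $\sigma_t[X]$ is computed by one copy of (\ref{eq:hom}) or (\ref{eq:count}) for each term, all driven by the same record. The number of equations is
\[
(q+1)2^q+q\,2^{q-1}=(3q+2)2^{q-1}.
\]
Since $\hat X=\sum_{j=0}^q\op{\phi_j-\phi_{j-1}}{\phi_{q-j}}$, we have
\[
\op\psi\psi-\hat X=\op{\psi-\phi_q}{\psi}+\sum_{j=0}^q\op{\phi_j-\phi_{j-1}}{\psi-\phi_{q-j}} .
\]
By Lemma~\ref{lem:dyadic} we may take $\|\psi-\phi_j\|\le b_{2^j}$, up to an arbitrarily small slack. Up to a corresponding slack,
\[
\|\rf-X\|_1\le b_{2^q}+\sum_{j=0}^q(b_{2^j}+b_{2^{j-1}})\,b_{2^{q-j}}\le3\sum_{j=0}^qb_{2^{j-1}}b_{2^{q-j}} .
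\]
Lemma~\ref{lem:stab} completes the proof of a).

The estimate obtained from (\ref{eq:comb}) need not be positive. The negative part of $\sigma_t[X]$ has trace at most $\|\sigma_t[\rf-X]\|_1$, so discarding it before normalizing at most doubles the bound.

\section{Optimality for Pure Input Fields}
\label{sec:lower}

In this section $\kk=\CC$. We test a filter on a system that absorbs the field and stores it. An accurate filter must then contain a low rank description of the input.

\subsection{An Absorbing System}

\begin{lemma}\label{lem:absorb}
If a filter of size $m$ has error $\varepsilon<\infty$, then there is $\phi\in\F$ with $\|\psi-\phi\|\le\varepsilon$ and rank at most $m$ at every $u\in(0,1)$.
\end{lemma}

\begin{pf}
\emph{The system.} Divide $[0,1]$ into $2^n$ bins of length $h=2^{-n}$, with endpoints $t_j=jh$. Take one oscillator $a_j$ for each bin, truncated at $n$ quanta, and start them in their joint ground state $|g\rangle$. As with the virtual cavities of \cite{KM}, set $S=I$, $H=0$ and
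\[
L(t)=-(t-t_{j-1}+\delta)^{-1/2}a_j\qquad(t_{j-1}\le t<t_j),
\]
where $\delta>0$. Let $\iota$ be the isometry sending $|k_1,k_2,\dots\rangle$ to the field state with $k_j$ photons in the constant mode of bin $j$. It is a tensor product over the bins.

The total number of quanta in system and field is conserved, so the truncation has no effect on states with at most $n$ quanta. Without truncation, the Heisenberg equation in bin $j$ is $d(\sqrt{t-t_{j-1}+\delta}\,a_j(t))=dB(t)$. Hence
\[
U(1)^\dag a_jU(1)=\frac{\sqrt\delta\,a_j+B(t_j)-B(t_{j-1})}{\sqrt{h+\delta}} .
\]
Apply products of the adjoints of these operators to the invariant vector $|g\rangle\otimes|0\rangle$. This shows that $U(1)^\dag(\chi\otimes|0\rangle)\to|g\rangle\otimes\iota\chi$ as $\delta\to0$, for each $\chi$ with at most $n$ quanta.

Dyadic step functions are dense, so there are unit vectors $\chi_n$, with at most $n$ quanta, such that $\iota\chi_n\to\psi$. Choose $\delta=\delta_n$ so that
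\begin{equation}\label{eq:absorbed}
\bigl\|U(1)(|g\rangle\otimes\psi)-\chi_n\otimes|0\rangle\bigr\|\to0 .
\end{equation}
Since $\E\rho(1)$ is the reduced state of the system, $\E\langle\chi_n|\rho(1)|\chi_n\rangle\to1$. For a density operator, $\|\rho-\op\chi\chi\|_2^2\le2-2\langle\chi|\rho|\chi\rangle$. The estimate of the filter therefore satisfies
\begin{equation}\label{eq:HS}
\E\bigl\|\tilde\rho(1)-\op{\chi_n}{\chi_n}\bigr\|_2\le\varepsilon^{(n)},\qquad\varepsilon^{(n)}\to\varepsilon .
\end{equation}

\emph{The rank of the estimate.} Fix $j$. Up to time $t_j$, the maps in (\ref{eq:class}) act only on the first $j$ oscillators. So $\sigma^b(t_j)=O^b\otimes\op{g'}{g'}$ for some random operators $O^b$, where $g'$ is the ground state of the later oscillators. After $t_j$ the maps act only on the later oscillators.

Regard the coefficient processes as given. For each $b$, let $(Z^{ab})_a$ solve the same linear equations and resets on the later oscillators, starting from $\delta_{ab}\op{g'}{g'}$ at $t_j$. By uniqueness, $\sigma^a(1)=\sum_bO^b\otimes Z^{ab}(1)$. Thus almost surely
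\[
\tilde\rho(1)=\sum_{b=1}^mO^b\otimes\sum_a\gamma_a(1)Z^{ab}(1).
\]

Pick one realization for which such a decomposition holds for every $j$ and the norm in (\ref{eq:HS}) is at most $\varepsilon^{(n)}$. Summing over the product number basis $|k\rangle$, we obtain
\[
\sum_k\bigl\|\tilde\rho(1)|k\rangle-\langle\chi_n|k\rangle\chi_n\bigr\|^2\le(\varepsilon^{(n)})^2\sum_k|\langle\chi_n|k\rangle|^2 .
\]
So there is a $k$ with $\langle\chi_n|k\rangle\ne0$ for which the inequality holds term by term. The vector
\[
\phi_n=\iota\,\tilde\rho(1)|k\rangle/\langle\chi_n|k\rangle
\]
is within $\varepsilon^{(n)}$ of $\iota\chi_n$. It has rank at most $m$ at every $t_j$, because $|k\rangle$ is a product vector.

\emph{The limit.} The $\phi_n$ are bounded, so a subsequence converges weakly to some $\phi$, and $\|\psi-\phi\|\le\varepsilon$. Rank at most $m$ at $u$ is equivalent to
\[
\det\bigl[\langle f_i\otimes_ug_j,\phi\rangle\bigr]_{i,j=0}^m=0\quad\text{for all }f_i,g_j\in\F .
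\]
This condition is preserved under weak limits, so it holds at all dyadic $u$. The map $u\mapsto f\otimes_ug$ is norm continuous for exponential vectors. By density and the bound $\|f\otimes_ug\|\le\|f\|\|g\|$, it is continuous for all $f,g$. The condition therefore holds at every $u$.
\end{pf}

\subsection{The Lower Bound and the Optimal Rate}

\begin{lemma}\label{lem:rank}
If $\phi\in\F$ has rank at most $m$ at every $u$, then $\tau_m\le(2n+1)\|\psi-\phi\|^2+\nu(n)$ for all $n\ge0$.
\end{lemma}

\begin{pf}
Let $C_u(\omega)$ be the indicator that $\omega$ has at most $n$ points on each side of $u$. Both $C_u$ and $p_u$ factorize across $u$. So $\sqrt{p_u}\,C_u\phi$ has rank at most $m$ at $u$ whenever it is square integrable, which by (\ref{eq:arcsine}) is the case for almost every $u$. Hence
\[
\tau_m\le\int_0^1du\int p_u\,|\psi-C_u\phi|^2\,d\omega .
\]
Pointwise,
\[
|\psi-C_u\phi|^2\le1[\,|\omega|\le2n\,]\,|\psi-\phi|^2+1[\,|\omega|>n\,]\,|\psi|^2 .
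\]
The right side does not depend on $u$, and (\ref{eq:arcsine}) gives the claim.
\end{pf}

Lemmas~\ref{lem:absorb} and \ref{lem:rank} prove part b) of Theorem~\ref{thm}.

For part c), suppose $\tau_r=O(r^{-2\alpha})$. For large $D$, take $\ell=\lceil(2\alpha/\mu)\log_2D\rceil$ and $r=\lfloor D/(\ell+1)\rfloor$ in (\ref{eq:b}). This gives $b_{2^j}\le C(j+2)^\alpha2^{-\alpha j}$ for all $j\ge-1$. The sum in (\ref{eq:upper}) is then $O(q^{2\alpha+1}2^{-\alpha q})$. The largest admissible $q$ satisfies $q=O(\log m)$ and $2^q\ge c\,m/\log m$. This proves (\ref{eq:rate}), and with it the inequality $\ge$ in (\ref{eq:exponent}).

Conversely, suppose $\varepsilon_m=O(m^{-\alpha})$, and take $n=\lceil m^\delta\rceil$ in (\ref{eq:lower}), with $\delta>0$. If all moments of $N$ are finite, $\nu(n)$ decays faster than every power of $m$. So $\tau_m=O(m^{-2\alpha+\delta})$ for every $\delta>0$. This gives the opposite inequality and completes the proof of Theorem~\ref{thm}.

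The same argument shows what is gained by (\ref{eq:comb}). Consider the $D^2$ equations for a single unit vector $\phi\in\mathcal C_D$. Choose $\delta_n$ so that (\ref{eq:absorbed}) holds for $\phi$ as well, with vectors $\chi'_n$. For both inputs, the law of the record tends in total variation to the law for a vacuum output. So under $\PP$, the true and estimated states approach $\op{\chi_n}{\chi_n}$ and $\op{\chi_n'}{\chi_n'}$ in probability. The error is therefore at least
\[
\bigl\|\op\psi\psi-\op\phi\phi\bigr\|_1=2\,\mathrm{dist}(\psi,\CC\phi)\ge2\sqrt{\frac{\max\{\tau_D-\nu(n),0\}}{2n+1}}
\]
for every $n$, by (\ref{eq:split}) and Lemma~\ref{lem:rank}. Since $m=D^2$, the exponent of such filters is at most half of (\ref{eq:exponent}).

\subsection{Illustrative Examples with Two Photons}

In both examples $\nu(2)=0$, so (\ref{eq:lower}) gives $\varepsilon_m^2\ge\tau_m/5$. At any cut the state is an orthogonal sum of three blocks. The two blocks with both photons on the same side have rank at most one. We need only examine the block with one photon on each side.

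\subsubsection{A Downconverted Pair with a Short Correlation Time}

A rectangular dependence on the time difference is a standard model of type-II downconversion \cite{Rubin}. Its single-channel version is
\[
\psi(s,t)=c\,1[\,0<t-s<T_c\,],\qquad0<T_c\le\tfrac14,
\]
where normalization gives $1\le c^2T_c\le8/7$. The symmetrized kernel has operator norm $O(\sqrt{T_c})$, so a fixed set of temporal modes must have size of order $1/T_c$ to capture half the weight.

For $T_c\le u\le1-T_c$, after rescaling by $T_c$, the weighted block has kernel
\[
c\sqrt{T_c/\pi}\;(xy)^{-1/4}\,1[x+y<1],\qquad x,y>0 .
\]
For other $u$ it is a compression of this operator. Multiplication by the contractions $x^{1/4}$ and $y^{1/4}$ turns $(xy)^{-1/4}1[x+y<1]$ into the Volterra kernel, whose singular values are $1/(\pi(k-\frac12))$. So $\tau_r\ge c_1/r$.

In the other direction, the unitary change of variables $(x,y)\mapsto(2\sqrt x,2\sqrt y)$ turns the same kernel into the indicator of a quarter disc of radius $2$. A staircase with $r$ steps has rank at most $r$ and approximates it with squared error at most $4/r$. So $\tau_r\le c_2/r$.

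Since $\kappa(h)\le2h/T_c$, we have $b_D^2=O(\log(D/T_c)/D)$. Theorem~\ref{thm} then gives, for $m\ge2$,
\[
c_3\,m^{-1/2}\le\varepsilon_m\le c_4\,m^{-1/2}(\log m)^{3/2}\log(m/T_c).
\]
The constants $c_1,\dots,c_4$ are positive and independent of $T_c$. The number of temporal modes enters only through a logarithm.

\subsubsection{Failure of the Unweighted Schmidt Spectrum}

Fix $\alpha>0$ and an integer $\beta\ge1$. For each $j\ge1$, divide $(1-2^{1-j},1-2^{-j})$ into $2^{\beta j}$ cells of equal length $l_j$. Divide each cell into $2^{j+1}$ equal bins, and pair bin $i$ with bin $i+2^j$ for $1\le i\le2^j$. Let $\psi(s,t)$ be supported on the products of paired bins and be constant within each generation $j$. Give generation $j$ total weight $z_j$ proportional to $4^{-\alpha j}$.

At a cut inside a cell of generation $j$, the block with one photon on each side has rank at most $2^j$ and weight at most $z_j2^{-\beta j}$. So the ordinary Schmidt weight beyond rank $r$ is $O(r^{-2\alpha-\beta})$, uniformly in the cut.

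Now let $u$ lie in the middle half of such a cell. At least $2^{j-1}$ pairs of bins straddle $u$, and $p_u\ge1/(\pi l_j)$ on them. They give rank one blocks with disjoint rows and columns. So at least $2^{j-1}$ of the $\mathsf s_k(u)^2$ are at least $z_j2^{-\beta j-j}/(\pi l_j)$. If $2^j\ge4r$, integration over these $u$ gives $\tau_r\ge z_j/(8\pi)$.

Deleting the generations with $2^j>r$ and using (\ref{eq:arcsine}) gives $\tau_{r+2}\le3\sum_{2^j>r}z_j$. Hence $\tau_r$ is of exact order $r^{-2\alpha}$. The first gap is shorter than $h$ with probability $O(h)$, and the other two gaps in generation $j$ are at least $l_j/4$. So $\kappa(h)=O(h^\mu)$ for some $\mu>0$.

Theorem~\ref{thm} gives $\varepsilon_m=m^{-\alpha+o(1)}$, however large $\beta$ is. Every positive exponent therefore occurs. Moreover, no power-law decay of the ordinary Schmidt tails guarantees any given positive exponent for filtering.

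\section{Conclusion}
\label{sec:conc}

The coupled filtering equations of \cite{GJNC} extend, with a controlled error, to every input of finite mean photon number. For pure inputs satisfying the conditions of Theorem~\ref{thm}c), the weighted spectrum (\ref{eq:tau}) determines the best algebraic rate in the number of equations. This rate is attained by linear filters built from the input alone, and record-dependent coefficients cannot improve the exponent.

Several questions remain. For mixed inputs we have only the upper bound. The logarithmic factors in (\ref{eq:rate}) may not be optimal, and our bounds need not match closely when $\tau_r$ decays faster than every power. The lower bound is a worst case over systems, so a particular system may admit a smaller filter. Finally, we have counted the equations integrated during the experiment, and not the cost of computing their coefficients beforehand.

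\begin{thebibliography}{99}
\bibitem{Rubin} M. H. Rubin, D. N. Klyshko, Y. H. Shih, and A. V. Sergienko, Phys. Rev. A \textbf{50}, 5122 (1994).
\bibitem{Bel} V. P. Belavkin, J. Multivariate Anal. \textbf{42}, 171 (1992).
\bibitem{BvHJ} L. Bouten, R. van Handel, and M. R. James, SIAM J. Control Optim. \textbf{46}, 2199 (2007).
\bibitem{GJNC} J. E. Gough, M. R. James, H. I. Nurdin, and J. Combes, Phys. Rev. A \textbf{86}, 043819 (2012); arXiv:1107.2976.
\bibitem{SZX} H. Song, G. Zhang, and Z. Xi, \emph{Continuous-mode multi-photon filtering}, arXiv:1307.7367.
\bibitem{BC} B. Q. Baragiola and J. Combes, Phys. Rev. A \textbf{96}, 023819 (2017).
\bibitem{DSC} A. Dabrowska, G. Sarbicki, and D. Chru\'sci\'nski, J. Phys. A \textbf{52}, 105303 (2019).
\bibitem{GBSC} J. A. Gross, B. Baragiola, T. M. Stace, and J. Combes, \emph{Master equations and quantum trajectories for squeezed wave packets}, arXiv:2109.05435.
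\bibitem{GR} J. Gough and D. Rees, \emph{Quantum filtering for squeezed noise inputs}, arXiv:2601.12564.
\bibitem{KM} A. H. Kiilerich and K. M{\o}lmer, Phys. Rev. Lett. \textbf{123}, 123604 (2019).
\bibitem{GJN} J. E. Gough, M. R. James, and H. I. Nurdin, \emph{Quantum trajectories for a class of continuous matrix product input states}, arXiv:1404.5699.
\bibitem{VC10} F. Verstraete and J. I. Cirac, Phys. Rev. Lett. \textbf{104}, 190405 (2010).
\bibitem{GPT} T. Grigoletto, C. Pellegrini, and F. Ticozzi, \emph{Quantum model reduction for continuous-time quantum filters}, arXiv:2501.13885.
\bibitem{Em} J. Emerson, \emph{Finite realizations and effective memory in nonlinear quantum filtering}, arXiv:2609.09663.
\bibitem{Jen} D. Jennings, C. Brockt, J. Haegeman, T. J. Osborne, and F. Verstraete, arXiv:1212.3833.
\bibitem{ARKH} S. Arranz Regidor, M. Kozma, and S. Hughes, \emph{Matrix product state theory of few-photon squeezed pulses interacting with a two-level emitter in a waveguide}, arXiv:2608.06590.
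\bibitem{VC06} F. Verstraete and J. I. Cirac, Phys. Rev. B \textbf{73}, 094423 (2006).
\bibitem{Os} I. V. Oseledets, SIAM J. Sci. Comput. \textbf{33}, 2295 (2011).
\bibitem{Hack} W. Hackbusch, Computing \textbf{62}, 89 (1999).
\bibitem{GSZ} M. Griebel, M. Schneider, and C. Zenger, \emph{A combination technique for the solution of sparse grid problems}, in Iterative Methods in Linear Algebra (North-Holland, 1992).
\bibitem{ST} C. Schwab and R. A. Todor, Numer. Math. \textbf{95}, 707 (2003).
\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications} (Springer, 2003).
\bibitem{HLW} A. W. Harrow, A. Lowe, and F. Witteveen, \emph{Randomized truncation of quantum states}, arXiv:2510.08518.
\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, Commun. Math. Phys. \textbf{93}, 301 (1984).
\end{thebibliography}

\end{document}
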